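\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Pointwise Analysis of Priority Sampling\\ for Inner Product Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daliri et al.\ (PVLDB 2024) proved that two coordinated priority samples give an unbiased inner product estimate with a stronger error guarantee than linear sketching. They first show that the terms of the estimator are unbiased and uncorrelated. They then bound the variance of each term through the inverse moment of a random threshold, which is estimated in a companion paper. We show that the first stage already contains all the probability that is needed. For every outcome of the hash function, the overshoot of a sampled term is at most the value of any other sampled term, so zero correlation itself bounds the variance. The result is a self-contained proof of the full theorem, with the same constant, that uses one conditioning argument and no moment of any threshold.
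\end{abstract}

\section{Introduction}

The inner product sketching problem asks for short summaries of two vectors $\va,\vb\in\mathbb{R}^n$ from which $\langle\va,\vb\rangle=\sum_i a_ib_i$ can be estimated. The summaries may share randomness, but each is built without seeing the other vector. This note is about summaries that store $m$ sampled entries, and about the shortest route to their error guarantee. Throughout, $\I=\{i:a_ib_i\neq0\}$ is the common support, and $\va_\I,\vb_\I$ are the restrictions of the vectors to it.

\subsection{Prior Work}

\noindent\textbf{From Linear Sketches to Sampling.}
Linear sketches of size $O(1/\epsilon^2)$ have error $\epsilon\|\va\|_2\|\vb\|_2$ with constant probability \cite{AMS,CCF}. Bessa et al.\ \cite{Bessa} used Weighted MinHash to lower the error to $\epsilon M$, where
\[
M=\max\left(\|\va_\I\|_2\|\vb\|_2,\ \|\va\|_2\|\vb_\I\|_2\right).
\]
Daliri, Freire, Musco, Santos, and Zhang \cite{IP} reached the same error with two faster methods. Threshold Sampling has variance at most $2M^2/m$, but its sample size is random. Priority Sampling \cite{Ohlsson,DLT} never stores more than $m$ entries, and the main theorem of \cite{IP} bounds its variance by $2M^2/(m-1)$.

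\myparagraph{The Existing Analysis of Priority Sampling}
The difficulty is that all terms of the estimator depend on a random threshold $\tau$. For a single vector, the variance bound with denominator $m-1$ was conjectured by Alon et al.\ \cite{ADLT} and proved by Szegedy \cite{Szegedy} from an integral formula. Daliri et al.\ \cite{Simple} found a much shorter proof, and the simplest proof of the inner product theorem known to us is the combination of \cite{IP} and \cite{Simple}.

That proof begins by showing that the terms are unbiased and uncorrelated. It then takes three more steps. It computes the second moment of term $i$ conditionally on the thresholds $\tau^i$ obtained by leaving out index $i$. It bounds $\E[1/\tau]$ for a general priority sample \cite[Claim~4]{Simple}. Finally, it transfers this bound to $\E[1/\tau^i]$ by way of an auxiliary sample, of size $m-1$, from the vector with entry $i$ removed \cite[Claim~5]{Simple}.

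\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Probabilistic step} & \textbf{Proof in \cite{IP,Simple}} & \textbf{This note}\\
\hline
The terms are unbiased and uncorrelated & needed & needed\\
Second moments conditioned on leave-one-out thresholds & needed & not needed\\
Inverse moment of a threshold & needed & not needed\\
Auxiliary sample of size $m-1$ from a smaller vector & needed & not needed\\
\hline
\end{tabular}
\caption{What each proof uses to reach the variance bound $2M^2/(m-1)$.}
\label{tab:steps}
\end{table}

\subsection{Our Contributions}

\noindent\textbf{Methods and Theory.}
We prove the main theorem of \cite{IP} without those three steps (Table~\ref{tab:steps}). The sketch, the estimator, the hypotheses, and the constant are theirs, unchanged. No earlier result on sampling is assumed.

\myparagraph{Our Approach}
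Consider one vector, with weights $w_i=a_i^2$. Priority Sampling estimates $w_i$ by $\hat w_i=\max(w_i,1/\tau)$ if $i$ is among the $m$ sampled indices, and by $\hat w_i=0$ otherwise. If $i$ is sampled, its overshoot $\hat w_i-w_i$ is at most $\hat w_j$ for each of the other $m-1$ sampled indices $j$. Since the estimates are unbiased and uncorrelated,
\begin{equation}\label{eq:idea}
(m-1)\Var[\hat w_i]=\E\big[(m-1)\,\hat w_i(\hat w_i-w_i)\big]\le\sum_{j\ne i}\E[\hat w_i\hat w_j]=w_i\sum_{j\neq i}w_j .
\end{equation}
This line is the whole variance calculation. The passage to two vectors is also pointwise: the multiplier that the inner product estimator gives to index $i$ always equals one of its two single-vector multipliers.

Several ingredients are borrowed. Unbiasedness, zero correlation, and the use of $\hat w_i(\hat w_i-w_i)$ to estimate the variance are due to Duffield, Lund, and Thorup \cite{DLT}. We prove the first two by the rank conditioning argument of Cohen and Kaplan \cite[Lemma~4.2]{CK}, a form of which is applied to two sketches in \cite{IP}. Summing the inequality $\hat w_j\ge1/\tau$ over the sample is the idea behind \cite[Claim~4]{Simple}, the closest antecedent of \eqref{eq:idea}. What is new, to our knowledge, is to bound a variance by the cross moments of the same sample, together with the pointwise reduction from two vectors to one.

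\myparagraph{Summary and Paper Roadmap}
\begin{itemize}
\item Section~\ref{sec:threshold} gives the reduction to one vector and, as a warm-up, reproves the Threshold Sampling theorem.
\item Section~\ref{sec:priority} proves the main theorem.
\item Section~\ref{sec:ext} notes two extensions that the same proof gives.
\end{itemize}

\section{Threshold Sampling}\label{sec:threshold}

The two methods of \cite{IP} differ only in how they choose a threshold, so we set them up together. We assume $\va,\vb\ne\mathbf{0}$. A zero vector has an empty sample, and then the estimate is exactly $0$.

\myparagraph{Sketching}
Let $h(1),\dots,h(n)$ be independent and uniform on $(0,1)$, and shared by both vectors. Each index with $a_i\neq0$ has \emph{rank} $h(i)/a_i^2$ in $\va$. Given a threshold $\tau_\va\in(0,\infty]$, the sample is
\begin{equation}\label{eq:sample}
K_\va=\{i: a_i\ne0,\ h(i)/a_i^2<\tau_\va\}.
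\end{equation}
The sketch stores $\tau_\va$ and the pairs $(i,a_i)$ for $i\in K_\va$. The vector $\vb$ is treated in the same way. Threshold Sampling takes $\tau_\va=m/\|\va\|_2^2$. (For this method \cite{IP} writes $\le$ in \eqref{eq:sample}, which matters with probability zero.)

\myparagraph{Estimation}
Both methods return
\begin{equation}\label{eq:estimator}
W=\sum_{i\in\I}a_ib_iZ_i,
\qquad\text{where}\qquad
Z_i=\frac{\one[i\in K_\va\cap K_\vb]}{\min(1,\ a_i^2\tau_\va,\ b_i^2\tau_\vb)} .
\end{equation}
For the pairs $(\va,\va)$ and $(\vb,\vb)$, the multiplier $Z_i$ becomes, respectively,
\[
X_i=\frac{\one[i\in K_\va]}{\min(1,a_i^2\tau_\va)}\quad(a_i\ne0),
\qquad\qquad
Y_i=\frac{\one[i\in K_\vb]}{\min(1,b_i^2\tau_\vb)}\quad(b_i\neq0).
\]
It is enough to bound the variances of these single-vector multipliers, however the thresholds are chosen.

\begin{lemma}\label{lem:reduction}
Suppose that $\E[X_i]=\E[Y_i]=\E[Z_i]=1$ for all $i\in\I$, and that $\E[Z_iZ_j]=1$ for all distinct $i,j\in\I$. If $r>0$ satisfies $a_i^2\Var[X_i]\le\|\va\|_2^2/r$ and $b_i^2\Var[Y_i]\le\|\vb\|_2^2/r$ for all $i\in\I$, then $\Var[W]\le 2M^2/r$.
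\end{lemma}

\begin{proof}
We always have $Z_i\in\{X_i,Y_i\}$. Indeed, if one of the samples misses $i$, then its multiplier and $Z_i$ are both $0$, and otherwise $Z_i=\max(X_i,Y_i)$. Hence $(Z_i-1)^2\le(X_i-1)^2+(Y_i-1)^2$, and so $\Var[Z_i]\le\Var[X_i]+\Var[Y_i]$. As the $Z_i$ are uncorrelated,
\[
\Var[W]=\sum_{i\in\I}a_i^2b_i^2\Var[Z_i]
\le\frac1r\sum_{i\in\I}\left(b_i^2\|\va\|_2^2+a_i^2\|\vb\|_2^2\right)\le\frac{2M^2}{r}.\qedhere
\]
\end{proof}

\myparagraph{Theoretical Guarantees}
With fixed thresholds, the hypotheses can be read off directly.

\begin{theorem}[{\cite[Theorem~1]{IP}}]\label{thm:threshold}
Under Threshold Sampling, $\E[W]=\langle\va,\vb\rangle$ and $\Var[W]\le2M^2/m$. Each sample has expected size at most $m$.
\end{theorem}

\begin{proof}
Each of $X_i,Y_i,Z_i$ has the form $\one[h(i)<p]/p$ for a constant $p\in(0,1]$, so it has mean $1$ and variance $1/p-1$. Thus $W$ is unbiased, the $Z_i$ are independent, and $a_i^2\Var[X_i]\le1/\tau_\va=\|\va\|_2^2/m$. The same holds for $\vb$, so Lemma~\ref{lem:reduction} applies with $r=m$. Finally, $\E|K_\va|\le\sum_ia_i^2\tau_\va=m$, and likewise for $\vb$.
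\end{proof}

\section{Priority Sampling}\label{sec:priority}

\noindent\textbf{Sketching.}
Priority Sampling uses \eqref{eq:sample} with $\tau_\va$ equal to the $(m+1)$st smallest rank in $\va$. We regard every list of ranks as padded with infinitely many copies of $\infty$. In particular, $\tau_\va=\infty$ if $\va$ has at most $m$ non-zero entries.

\myparagraph{Estimation}
The estimate is again \eqref{eq:estimator}. The thresholds are now random, so the multipliers are no longer independent.

\myparagraph{Theoretical Analysis}
The following is the main theorem of Daliri et al.

\begin{theorem}[{\cite[Theorem~3]{IP}}]\label{thm:priority}
Under Priority Sampling with sample size $m\ge1$, we have $\E[W]=\langle\va,\vb\rangle$ and, for $m\ge2$,
\[
\Var[W]\le\frac{2}{m-1}\max\left(\|\va_\I\|_2^2\|\vb\|_2^2,\ \|\va\|_2^2\|\vb_\I\|_2^2\right).
\]
Each sample has at most $m$ indices. It almost surely has exactly $m$ if its vector has at least $m$ non-zero entries.
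\end{theorem}

By Chebyshev's inequality, any $m\ge1+2/(\delta\epsilon^2)$ therefore gives error at most $\epsilon M$ with probability at least $1-\delta$.

\begin{proof}
At most $m$ entries of a list lie strictly below its $(m+1)$st smallest, and the ranks in each vector are almost surely distinct. This gives the claims about size.

\medskip\noindent\emph{Step 1: Products of multipliers have mean one.}
We claim that
\begin{equation}\label{eq:product}
\E\Big[\prod_{i\in J}Z_i\Big]=1\qquad\text{for all } J\subseteq\I \text{ with } |J|\le m.
\end{equation}
Fix the hash values outside $J$, and put $k=m+1-|J|\geq 1$. Let $\sigma_\va$ be the $k$th smallest rank in $\va$ outside $J$, and define $\sigma_\vb$ likewise. Inserting $|J|$ numbers below the $k$th entry of a sorted list makes it the $(m+1)$st, and deleting $|J|$ numbers below the $(m+1)$st makes it the $k$th. So $J\subseteq K_\va$ if and only if all ranks in $J$ are below $\sigma_\va$, and in that case $\tau_\va=\sigma_\va$. The same holds for $\vb$. Therefore
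\[
\prod_{i\in J}Z_i=\prod_{i\in J}\frac{\one[h(i)<p_i]}{p_i},
\qquad\text{where } p_i=\min(1,\ a_i^2\sigma_\va,\ b_i^2\sigma_\vb)\in(0,1].
\]
The $p_i$ are fixed, so the factors on the right are independent with mean $1$. This proves \eqref{eq:product}.

Taking $|J|=1$ shows that $W$ is unbiased. From now on let $m\ge2$, so that also $\E[Z_iZ_j]=1$ for $i\neq j$. Applied to the pair $(\va,\va)$, \eqref{eq:product} gives $\E[X_i]=\E[X_iX_j]=1$ for distinct indices in the support of $\va$. The same holds for the $Y_i$.

\medskip\noindent\emph{Step 2: Cross terms dominate the variance.}
Let $i$ and $j$ range over the support of $\va$. If both lie in $K_\va$, then $a_i^2X_i=\max(a_i^2,1/\tau_\va)$ and likewise for $j$, so
\begin{equation}\label{eq:compare}
a_i^2(X_i-1)\ \le\ 1/\tau_\va\ \le\ a_j^2X_j .
\end{equation}
It follows that, for every $i$, almost surely
\begin{equation}\label{eq:key}
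0\ \le\ (m-1)\,a_i^2X_i(X_i-1)\ \le\ \sum_{j\ne i}a_j^2X_iX_j .
\end{equation}
Indeed, if $i\notin K_\va$ or $\tau_\va=\infty$, then $X_i\in\{0,1\}$ and the middle term is $0$. Otherwise $X_i\ge1$, and we sum \eqref{eq:compare} over the other $m-1$ indices $j\in K_\va$ and multiply by $X_i$.

Take expectations in \eqref{eq:key}. By Step~1,
\begin{equation}\label{eq:single}
(m-1)\,a_i^2\Var[X_i]\ \le\ \sum_{j\neq i}a_j^2\ \le\ \|\va\|_2^2 .
\end{equation}
The same holds for $\vb$, and Lemma~\ref{lem:reduction} with $r=m-1$ finishes the proof.
\end{proof}

The denominator $m-1$ thus counts the companions of a sampled index, and it cannot be improved in \eqref{eq:single}. For the all-ones vector with $n>m$, all sampled multipliers are equal. Then $(m-1)X_i^2=\sum_{j\ne i}X_iX_j$ almost surely, and so $\Var[X_i]=\frac{n-1}{m-1}-1$.

\section{Other Queries and Other Ranks}\label{sec:ext}

Nothing in this section is needed for Theorem~\ref{thm:priority}. We keep $m\ge2$.

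\myparagraph{General Sums and Matrix Products}
Combine $\Var[Z_i]\le\Var[X_i]+\Var[Y_i]$ with the first inequality in \eqref{eq:single}. For any fixed real numbers $c_i$, this gives
\[
\Var\Big[\sum_{i\in\I}c_iZ_i\Big]\le\frac1{m-1}\sum_{i\in\I}c_i^2\left(\frac{\|\va\|_2^2}{a_i^2}+\frac{\|\vb\|_2^2}{b_i^2}-2\right).
\]
Let $a_i$ and $b_i$ be the Euclidean norms of the $i$th rows of two matrices $\mathbf{A}$ and $\mathbf{B}$, and let $c_i=\mathbf{A}_{i,x}\mathbf{B}_{i,y}$. We recover the entrywise error bound for $\mathbf{A}^T\mathbf{B}$ of Daliri, Freire, Li, and Musco \cite[Lemma~5]{Matrix}.

\myparagraph{Non-uniform Hash Values}
Let the $h(i)$ instead be independent and positive, with a continuous distribution function $F$ satisfying $s/(1+s)\le F(s)\le s$ for all $s>0$. Use $F(\min(a_i^2\tau_\va,b_i^2\tau_\vb))$ as the denominator in \eqref{eq:estimator}, with $F(\infty)=1$, and change $X_i$ and $Y_i$ to match. Theorem~\ref{thm:priority} still holds. Lemma~\ref{lem:reduction} is unaffected because $F$ is monotone. In Step~1, the factors become $\one[h(i)<s_i]/F(s_i)$ with $s_i=\min(a_i^2\sigma_\va,b_i^2\sigma_\vb)$. In Step~2, the assumption on $F$ reads $1/F(s)-1\le1/s\le1/F(s)$, which gives \eqref{eq:compare}. In particular, $F(s)=1-e^{-s}$ is allowed, so the theorem also holds for coordinated successive weighted sampling without replacement (PPSWOR).

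\section{Additional Related Work}

For one vector, the product identity \eqref{eq:product} appears for all $|J|\le m$ in \cite{DLT}, and for general rank distributions in \cite{CK}. Ting \cite{Ting} proves such identities for a broad class of adaptive thresholds, and uses them to obtain unbiased estimators of variance. For PPSWOR on one vector, Cohen \cite{Cohen} bounds the variance by comparing the threshold with a sum of exponential random variables.

Szegedy \cite{Szegedy} proves more than the single-vector bound \eqref{eq:idea}. He shows that, on every input, a priority sample of size $m$ has total variance no larger than a threshold sample of expected size $m-1$. That statement is not part of the inner product theorem, and we do not reprove it.

\section{Conclusion}

The inner product guarantee for Priority Sampling follows from one identity in expectation, \eqref{eq:product}, and two pointwise facts, $Z_i\in\{X_i,Y_i\}$ and \eqref{eq:compare}. The earlier proof already needed the identity to remove the covariances. Since it also bounds the variances, the distribution of the threshold never has to be studied.

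\end{document}
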